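# Exact Safety Limits of Guided Planning with Real-Time Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided planners such as TREBI (Lin et al., 2023) respond to a budget announced at deployment by reweighting a model of the behavior policy's trajectories. Every plan is then within budget, but under stochastic dynamics the executed trajectory need not be. We determine how small its violation probability can be made. We consider finite environments, an exact trajectory model, and returns in $[0,1]$. A planner sees the outcome distribution of each current action and a bounded number of rollouts from the current history.

If a fraction $u$ of the behavior comes from a policy that never violates the budget, the minimax violation probability is exactly $(1-\sqrt u)^2$. It is attained, at every horizon, by weighting actions by their *odds* of staying within budget. TREBI's target with KL radius $\log(1/u)$ has worst case $1-u$. Among planners that never lose more than $G$ of the behavior policy's within-budget return, the minimax value is exactly $\max\{(1-\sqrt u)^2,\,(1-u)^2/(16G)\}$ for $G\ge(1-u)/4$. For $u\ge1/2$ we determine it for all $G\geq 0$.

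## 1 Introduction

Safe offline Reinforcement Learning (RL) learns from logged data a policy that keeps its cumulative cost below a budget. Lin et al. (2023) studied a demanding version of this task, in which the budget is revealed only at deployment and should hold on each trajectory. Their method, TREBI, removes the over-budget trajectories from the behavior distribution and tilts the rest toward high return, within a KL radius $\epsilon$. The agent samples a plan, executes its first action, and plans again.

Their cost guarantee (Proposition 4.3) concerns the sampled plans. With an exact model and deterministic dynamics, it transfers to execution. With stochastic dynamics, a plan may be within budget through lucky transitions that the agent cannot reproduce. It is then unclear how often the agent exceeds the budget, and whether a better guidance function or more sampled plans would remove the problem.

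In this paper, we answer these questions for an exact trajectory model. A *guided planner* may use, in any way, the joint law of return and cost after each current action, together with a bounded number of complete plans. We assume that a fraction $u=e^{-\epsilon}$ of the behavior comes from a perfectly safe policy. Under deterministic dynamics, this is precisely the data condition of Lin et al. Table 1 summarizes the results.

**Table 1.** Exact worst-case violation probability during execution, over finite $u$-covered instances (Definition 3.1).

| Planner | Worst case | As $\epsilon\to0$ | $u=0.81$ |
|---|---|---|---|
| TREBI's target, KL radius $\epsilon$ | $1-u$ | $\epsilon$ | 19% |
| Conditioning on the budget | $\frac{1-\sqrt u}{1+\sqrt u}$ | $\epsilon/4$ | 5.3% |
| Best guided planner losing at most $G\ge\frac{1-u}{4}$ of within-budget return | $\max\{(1-\sqrt u)^2,\frac{(1-u)^2}{16G}\}$ | $\frac{\epsilon^2}{\min\{4,16G\}}$ | 2.3% at $G=0.1$ |
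| Best guided planner | $(1-\sqrt u)^2$ | $\epsilon^2/4$ | 1% |

TREBI's worst case can therefore be improved from linear to quadratic in $\epsilon$, and no further by guidance. The upper bounds hold at every horizon and allow arbitrary transition noise. The matching lower bounds need only three steps. We also show that the quadratic rate is lost if the safe policy is only known to be close to the behavior policy in KL divergence.

## 2 Related Work

**Safe Offline RL with Variable Budgets** TREBI builds on Diffuser (Janner et al., 2022). Other methods condition a sequence model or a diffusion model on the budget (Liu et al., 2023; Chen et al., 2026). Haroon and Fleming (2026) consider a behavior mixture containing a safe expert. In a corridor example, they show that cloning with bounded per-transition weights fails while trajectory filtering succeeds. We study such mixtures in arbitrary finite stochastic environments, where exact filtering also fails.

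**Conditioning under Stochastic Dynamics** It is well known that conditioning on good outcomes confuses luck with control (Levine, 2018; Paster et al., 2022; Štrupl et al., 2022; Yang et al., 2023). The closest quantitative work is by Brandfonbrener et al. (2022). They prove a bound for return conditioning that is tight up to constants, assumes nearly deterministic dynamics, and is quadratic in the horizon. Bai et al. (2026) extend the upper bound to joint return and cost conditioning. Russo (2026) shows that success conditioning solves a $\chi^2$ trust-region problem and never lowers the success probability. These works analyze conditioning itself. We optimize over all guided planners, obtain exact values, and find that conditioning is not optimal.

**Almost-Sure Constraints** Given the transition kernel, dynamic programming on a budget-augmented state finds a perfectly safe policy whenever one exists (Castellano et al., 2022; McMahan and Zhu, 2024). Our lower bounds measure what is lost by using guidance in its place. They also cover one-step offline RL with exact behavior critics (Brandfonbrener et al., 2021).

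**Techniques** Our upper bounds use potentials with prescribed concavity, in the manner of Burkholder (1984). The KL argument in Appendix A.7 is in the style of Csiszár and Tusnády (1984). Classifier odds (Eysenbach et al., 2021) and inverse-gap weights (Abe and Long, 1999) have been used in RL and bandits for other purposes. We know of no earlier minimax result for the odds rule.

## 3 Preliminaries

### 3.1 Problem Setting

An *instance* consists of a finite constrained MDP with initial state $s_0$, a behavior policy $\beta$, and a budget $b$. A trajectory $\tau=(s_0,a_0,\dots,s_L,a_L)$ has cumulative cost $C(\tau)$ and cumulative reward $R(\tau)$, normalized to $[0,1]$. Policies may be randomized and history dependent, and $p_\pi$ is the trajectory law of $\pi$. Its *violation probability*, *return* and *safe return* are

$$F(\pi)=p_\pi(C>b),\qquad J(\pi)=\mathbb E_\pi[R],\qquad Y(\pi)=\mathbb E_\pi[R\,\mathbb I(C\le b)].$$

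We call $\pi$ *safe* if $F(\pi)=0$. A *prefix* $x$ is either a history $h$ ending in a state or a history $ha$ ending in an action. We consider only prefixes with $p_\beta(x)>0$, and put

$$V_x=p_\beta(C\le b\mid x),\qquad Y_x=\mathbb E_\beta[R\,\mathbb I(C\le b)\mid x],\qquad V=V_{s_0}.$$

Then $0\le Y_x\le V_x\le1$, and both quantities are martingales under $p_\beta$.

### 3.2 Coverage of a Safe Policy

**Definition 3.1.** Let $u=e^{-\epsilon}\in(0,1)$. A policy $\pi^*$ is *$u$-covered* if $u\,p_{\pi^*}(\tau)\le p_\beta(\tau)$ for all $\tau$. An instance is *$u$-covered* if it has a safe $u$-covered policy.

This holds if each logged episode comes from a safe policy with probability $u$, and otherwise from an arbitrary policy. Episodes carry no label of their origin.

Coverage implies $D_{KL}(p_{\pi^*}\|p_\beta)\le\epsilon$. It also implies $V\ge e^{-\epsilon}$, the hypothesis of Theorem 4.1 of Lin et al. Under deterministic dynamics it is equivalent to that hypothesis, because $p_\beta(\cdot\mid C\le b)$ is then the law of a policy.

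### 3.3 Guided Planners

**Definition 3.2.** At each history $h$ that it reaches, a *guided planner* receives $b$, $h$, $\beta(\cdot|h)$, and the law of $(R,C)$ under $p_\beta(\cdot|ha)$ for every $a$ in the support of $\beta(\cdot|h)$. It may also draw up to $N$ complete trajectories from the laws $p_\beta(\cdot|ha)$, choosing $a$ adaptively and observing all states, actions, rewards and costs. It then plays an action in the support.

The constant $N$ is arbitrary but fixed for the planner. Memory, randomization and computation are unrestricted, and the planner has no other access to the instance. Our upper bounds use $N=0$. Outcome laws do not depend on $b$, so a new budget requires no retraining.

The class contains exact guidance by any function of $(R,C)$, return and cost conditioning, and best-of-$N$ selection. It excludes dynamic programming and tree search, which branch from states not yet reached.

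TREBI targets the distribution

$$q_\alpha(\tau)\propto p_\beta(\tau)\,e^{\alpha R(\tau)}\,\mathbb I(C(\tau)\le b),$$

with $\alpha\ge0$ determined by the KL radius. Exact replanning to the end of the episode, at every step, executes the guided policy $\pi_\alpha(a|h)=q_\alpha(a|h)$. Where $V_h=0$, we let it follow $\beta$. We analyze this target rather than its approximation by a diffusion sampler.

## 4 Odds-Capped Real-Time Action Selection (OCRA)

Subsection 4.1 solves the problem when only safety matters. Subsection 4.2 gives an algorithm that also protects the return, and Subsection 4.3 proves that its trade-off is optimal.

### 4.1 An Odds Perspective on Budget Guidance

Write $o(v)=v/(1-v)$, and for $0\le u\le v\le1$ let

$$B(v,u)=(1-v)\Big(1-\frac uv\Big)=1+u-v-\frac uv\ \le\ (1-\sqrt u)^2, \tag{1}$$

with $B(0,0)=1$. Conditioning on the budget weights an action by $V_{ha}$. The *odds rule* instead plays

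$$\pi(a|h)\ \propto\ \beta(a|h)\,\frac{V_{ha}}{1-V_{ha}} .$$

If some action has $V_{ha}=1$, it plays such an action. If $V_h=0$, it follows $\beta$.

**Theorem 4.1.** *On every $u$-covered instance, the odds rule satisfies $F\le B(V,u)\le(1-\sqrt u)^2$. Conversely, for every guided planner, the supremum of $F$ over $u$-covered instances with $L=2$ is at least $(1-\sqrt u)^2$.*

*Proof.* See Appendix A.3. ∎

The square root comes from splitting the coverage over two decisions. Suppose that every first action is followed by success with probability $\sqrt u$ under $\beta$. For a fraction $\sqrt u$ of these actions, success is decided by the agent's next move. For the others, it is decided by a lottery. Outcome laws and rollouts cannot separate the two kinds. The theorem says that no longer or noisier environment is worse than this one.

The odds rule needs neither $u$ nor $L$. Up to scale, $o$ is the only positive weight function on $(0,1)$ that guarantees $F\le B(V,u)$ on all covered instances (Appendix A.3).

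### 4.2 An Algorithm That Preserves Return

The odds rule ignores rewards. Its proof, however, uses only an upper bound on each action's probability, which leaves room to optimize the return. OCRA carries a *level* $z\in(0,1]$. At a history with $0<V_h<1$, it caps the probability of each action with $V_{ha}<1$ at

$$\kappa_a=\frac{\beta(a|h)\,o(V_{ha})}{z\,o(V_h)} . \tag{2}$$

If the selected action used a fraction $z_a$ of its cap, the next level is $z_a$. Unused allowance thus loosens the later caps.

For $0\le y\le v\le1$ and $\mu\in\mathbb R$, define

$$D(v,y,\mu)=\begin{cases}(y-\mu)^2/(v-\mu)&\text{if }\mu<y,\\ 0&\text{otherwise.}\end{cases}$$

> **Algorithm 1: OCRA**
>
> **Require:** budget $b$ and initial level $z\in(0,1]$. At each history $h$:
>
> 1. If $V_h\in\{0,1\}$, draw the action from $\beta(\cdot|h)$ and skip steps 2–6.
> 2. Let $\mathcal A^\circ=\{a:V_{ha}<1\}$ and $\mathcal A^1=\{a:V_{ha}=1\}$. Let $\mu_0=\max_{a\in\mathcal A^1}Y_{ha}$, or $0$ if $\mathcal A^1=\emptyset$. Put $D_a(\mu)=D(V_{ha},Y_{ha},\mu)$.
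> 3. Find $\mu^*$ minimizing $\mu+\sum_{a\in\mathcal A^\circ}\kappa_aD_a(\mu)$ over $\mu\ge\mu_0$.
> 4. Choose $z_a\in-\partial D_a(\mu^*)$ so that $\nu=1-\sum_{a\in\mathcal A^\circ}\kappa_az_a$ satisfies $\nu\ge0$ and $\nu(\mu^*-\mu_0)=0$.
> 5. If $\mathcal A^1=\emptyset$ and $\nu>0$, increase the $z_a$ within $[0,1]$ until $\nu=0$.
> 6. Play $a\in\mathcal A^\circ$ with probability $\kappa_az_a$ and set $z\leftarrow z_a$. With the remaining probability $\nu$, play an action of $\mathcal A^1$ attaining $\mu_0$.

Each step solves a one-dimensional convex problem. The minimizer $\mu^*$ acts as a threshold on safe return, below which an action is not played.

**Theorem 4.2.** *Algorithm 1 is well defined. With initial level $z$, it satisfies*

$$Y(\pi)\ge Y(\beta)-\frac{zV}{4}$$

*on every instance, and*

$$F(\pi)\le\frac{B(V,u)}{z}$$

*on every $u$-covered instance.*

*Proof.* See Appendix A.4. ∎

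### 4.3 Theoretical Analysis

Call a planner *$G$-conservative* if $Y(\pi)\ge Y(\beta)-G$ on every instance, covered or not. Define

$$F^*(u,G)=\inf_{G\text{-conservative guided planners}}\ \ \sup_{u\text{-covered instances}}F(\pi).$$

**Theorem 4.3.** *Let $u\in(0,1)$ and $G\ge0$. If $G\ge(1-u)/4$ or $u\ge1/2$, then*

$$F^*(u,G)=\max\{(1-\sqrt u)^2,\ \Phi(u,G)\},$$

*where*

$$\Phi(u,G)=\begin{cases}\big(\sqrt{1-u}-\sqrt G\big)^2&\text{if }G<(1-u)/4,\\[3pt] \dfrac{(1-u)^2}{16\,G}&\text{if }G\ge(1-u)/4.\end{cases}$$

*For the remaining parameters, the same expression is a lower bound. For $G\ge(1-u)/4$, the value is attained by OCRA with $z=\min\{1,4G/V\}$, which does not need to know $u$.*

*Proof.* See Appendix A.5. ∎

In the middle range, the product of the return allowance and the optimal violation probability is exactly $(1-u)^2/16$. At $G=0$, no guided planner improves on the behavior policy's worst case.

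A similar trade-off holds against the best covered safe policy. Say that a planner has *regret at most $\xi$* if $J(\pi)\ge J(\pi^*)-\xi$ for every instance and every safe $u$-covered $\pi^*$ in it. This imposes nothing on uncovered instances.

**Corollary 4.4.** *Let $w=1-u$.*

*(a) If $\xi\ge5w/4$, some guided planner has regret at most $\xi$ and satisfies $F\le\max\{(1-\sqrt u)^2,\ w^2/(16(\xi-w))\}$ on all $u$-covered instances.*

*(b) If $\xi\geq0$ and $\xi+w\le1/2$, every guided planner with regret at most $\xi$ has worst-case violation at least $w^2/(16(\xi+w))$ on $u$-covered instances.*

*Proof.* See Appendix A.5. ∎

With an exact model and fixed horizon, the return bound of Lin et al. is of order $\sqrt\epsilon$. At regret $\xi=\sqrt\epsilon$ against covered safe policies, the optimal violation probability is $(1+o(1))\,\epsilon^{3/2}/16$ as $\epsilon\to0$.

## 5 Comparison with TREBI

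### 5.1 Worst Case under Coverage

**Proposition 5.1.** *Let $u=e^{-\epsilon}$.*

*(a) If $D_{KL}(q_\alpha\|p_\beta)\le\epsilon$, then $F(\pi_\alpha)\le1-u$. For every $\delta>0$, there is a $u$-covered instance with $F(\beta)\le\delta$ on which the choice $D_{KL}(q_\alpha\|p_\beta)=\epsilon$ gives $F(\pi_\alpha)\ge1-u-\delta$.*

*(b) For plain conditioning ($\alpha=0$), the maximum of $F(\pi_0)$ over $u$-covered instances is $(1-\sqrt u)/(1+\sqrt u)=\tanh(\epsilon/4)$.*

*Proof.* See Appendix A.6. ∎

The reward tilt can thus make an almost perfectly safe behavior policy as unsafe as the KL radius allows, although every plan is within budget. Removing the tilt gains at most a factor of four. Replacing probabilities by odds gains a further factor of exactly $1/(1-u)$.

### 5.2 A Safe Policy That Is Close Only in KL

**Proposition 5.2.** *Consider the instances that have a safe policy $\pi^*$ with $D_{KL}(p_{\pi^*}\|p_\beta)\le\epsilon$. On each of them, $F(\pi_0)\le1-e^{-\epsilon/2}$. Every guided planner has worst-case violation at least $(1-e^{-\epsilon/2})^2$ on this class, and at least $\epsilon/5$ if $\epsilon\le5/2$.*

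*Proof.* See Appendix A.7. ∎

Under this weaker assumption, the minimax violation probability lies between $\epsilon/5$ and $\epsilon/2$ for $\epsilon\le5/2$. For every $\epsilon$, the minimax probability of staying within budget lies between $e^{-\epsilon/2}$ and $2e^{-\epsilon/2}$.

## 6 Conclusion

We determined how safe a guided planner can be in a finite stochastic environment when the behavior policy covers a safe policy. Satisfaction with probability one is unattainable in the worst case, but odds weighting improves TREBI's violation probability from $1-u$ to the optimal $(1-\sqrt u)^2$. Capping action probabilities by their odds also gives the optimal trade-off with safe return, in the range of Theorem 4.3.

The exact trade-off remains open when both $u<1/2$ and $G<(1-u)/4$, as do the exact constants in Proposition 5.2. Our upper bounds assume exact values of $V_{ha}$ and $Y_{ha}$. Odds are sensitive to errors in small violation probabilities, so a finite-sample analysis is an important next step.

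## Appendix A: Proofs and Derivations

We first prove one lemma for the upper bounds on violation and one for the lower bounds.

### A.1 The Odds Cap

Let $\pi^*$ be safe and $u$-covered, and define $u_x=u\,p_{\pi^*}(x)/p_\beta(x)$. Then $u_{s_0}=u$, and

$$0\le u_x\le V_x,\qquad \sum_a\beta(a|h)\,u_{ha}=u_h,\qquad u_{has'}=u_{ha}. \tag{3}$$

The first relation holds because $u\,p_{\pi^*}(x)=u\,p_{\pi^*}(x,\,C\le b)\le p_\beta(x,\,C\le b)$. The second follows by summing $p_{\pi^*}(ha)$ over $a$. The third holds because the transition probability cancels. The planner does not observe $u_x$.

**Lemma A.1.** *Suppose that a planner carries a level in $(0,1]$, which changes only when it acts. At each history with $0<V_h<1$, suppose that it plays each action with $V_{ha}<1$ with probability at most $\kappa_az_a$, where $\kappa_a$ is given by (2) and $z_a$ is the level after that action. With initial level $z$, it then has $F\le B(V,u)/z$ on every $u$-covered instance.*

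*Proof.* Let $F(x,z)$ be the violation probability when the planner continues from $x$ at level $z$. We prove $F(x,z)\le B(V_x,u_x)/z$ by backward induction.

If $V_x\in\{0,1\}$, then $F(x,z)=1-V_x=B(V_x,u_x)$, because the planner stays in the support of $\beta$. This covers all complete trajectories. Now let $0<V_x<1$.

If $x=ha$, the next transition changes neither the level nor $u_x$. The next value of $V$ lies in $[u_x,1]$ and has mean $V_x$. By (1), $B(\cdot,u_x)$ is concave on that interval, so Jensen's inequality gives the claim.

If $x=h$, actions with $V_{ha}=1$ contribute no violation. Since $o(v)B(v,u)=v-u$ for $v<1$,

$$F(h,z)\le\sum_{a:V_{ha}<1}\kappa_aB(V_{ha},u_{ha})=\sum_{a:V_{ha}<1}\frac{\beta(a|h)(V_{ha}-u_{ha})}{z\,o(V_h)}\le\frac{V_h-u_h}{z\,o(V_h)}=\frac{B(V_h,u_h)}{z}.$$

The second inequality adds nonnegative terms and uses (3). ∎

### A.2 The Hard Instances

**Lemma A.2.** *Let $\eta\in(0,1]$, $f\in[0,1)$ and $g\in(0,1)$ satisfy $1-\eta+\eta fg\ge u$. The supremum of a guided planner's violation probability over $u$-covered instances with $L=2$ is at least $(1-f)(1-g)\rho_0$ in each of the following cases:*

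1. *$\eta=1$ and $\rho_0=1$;*
2. *the planner is $G$-conservative and $\rho_0=\eta-G/g$;*
3. *the planner has regret at most $\xi$ and $\rho_0=\eta fg-\xi$.*

*Proof.* Slightly increasing $f$ and $g$ preserves the hypothesis, and the bound is continuous. We may therefore assume that $g=k/d$ and that $fK$ is an integer, for positive integers $k,d,K$. Let $M$ be a large integer.

**Construction.** The instances are indexed by a set $I\subseteq[K]$ and by shifts $\sigma_{im}\in\mathbb Z_d$ for $i\in[K]$, $m\in[M]$. The budget is $1/2$.

At $s_0$, the behavior policy plays action $0$ with probability $1-\eta$, and each $i\in[K]$ with probability $\eta/K$. Action $0$ leads to a fixed trajectory with $R=C=0$. Action $i$ earns reward $1$ and leads to the state $(i,m)$, with $m$ uniform in $[M]$.

At $(i,m)$, the behavior policy picks $a\in\mathbb Z_d$ uniformly. The environment independently picks $j\in\mathbb Z_d$ uniformly and moves to $(i,m,a,j)$. That state has a single action. Its cost is $0$ if

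$$a+\sigma_{im}\in\{0,\dots,k-1\}\ \text{ (for } i\in I),\qquad j+\sigma_{im}\in\{0,\dots,k-1\}\ \text{ (for } i\notin I),$$

and $1$ otherwise. All other rewards and costs vanish. After an action $i\in[K]\setminus I$, every policy violates the budget with probability $1-g$.

**Coverage.** Suppose $|I|=fK$, and put $u_0=1-\eta+\eta fg$. Let $\pi^*$ play action $0$ with probability $(1-\eta)/u_0$ and each $i\in I$ with probability $\eta g/(Ku_0)$. At $(i,m)$, let it choose uniformly among the $k$ actions that lead to cost $0$.

This policy is safe, and $p_{\pi^*}/p_\beta=1/u_0\le1/u$ on its support. Moreover $J(\pi^*)=\eta fg/u_0\ge\eta fg$.

**Indistinguishability.** The behavior probabilities and outcome laws at $s_0$ do not depend on $(I,\sigma)$. Consider an ideal sampler that answers each request for a plan starting with $i\in[K]$ by a fresh uniform triple $(m,a,j)$ and an independent cost, equal to $0$ with probability $g$. Let $\rho_i$ be the probability that the planner's first action is $i$ when it uses this sampler, and let $\rho=\sum_{i\in[K]}\rho_i$. These numbers do not depend on $I$.

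Fix $I$, and draw the shifts independently and uniformly. When a real plan visits a state $(i,m)$ not seen before, $\sigma_{im}$ is uniform and independent of all earlier observations and of $(a,j)$. That plan therefore has the ideal conditional law, whether or not $i\in I$.

Some state $(i,m)$ repeats among the $N$ plans with probability at most $\delta=N^2/M$. Hence, for each $I$, the law of the first action, averaged over $\sigma$, is within total variation $\delta$ of $(\rho_i)$.

**Conclusion.** Let $I^*$ consist of $fK$ indices in $[K]$ with the smallest $\rho_i$. The remaining indices have total mass at least $(1-f)\rho$. So for some $\sigma$, the $u$-covered instance $(I^*,\sigma)$ has

$$F\ge(1-g)\big((1-f)\rho-\delta\big).$$

It remains to bound $\rho$ from below.

1. If $\eta=1$, action $0$ is unavailable and $\rho=1$.
2. On the instances with $I=\emptyset$, we have $Y(\beta)=\eta g$ and $Y(\pi)=g\Pr(a_0\ne0)$. Averaging the conservativeness inequality over $\sigma$ gives $g(\rho+\delta)\ge\eta g-G$.
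3. On the instances with $I=I^*$, we have $J(\pi)=\Pr(a_0\neq0)$. Averaging the regret inequality gives $\rho+\delta\ge\eta fg-\xi$.

In each case $\rho\ge\rho_0-\delta$. Letting $M\to\infty$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

Let $0<V_h<1$. If some action has $V_{ha}=1$, the odds rule gives no probability to actions with $V_{ha}<1$. Otherwise, convexity of $o$ gives

$$\sum_a\beta(a|h)\,o(V_{ha})\ge o(V_h). \tag{4}$$

In both cases Lemma A.1 applies with all levels equal to $1$. For the lower bound, apply case 1 of Lemma A.2 with $f=g=\sqrt u$. ∎

**Uniqueness of the weight.** Suppose that a rule $\pi(a|h)\propto\beta(a|h)\,\omega(V_{ha})$, with $\omega$ positive and finite on $(0,1)$, always has $F\le B(V,u)$.

Take two first actions with behavior probabilities $1-\lambda,\lambda$ and values $v,v'\in(0,1)$. After the first, the agent's next action decides safety. After the second, a lottery does. This instance is $u$-covered for $u=(1-\lambda)v=V-\lambda v'$, so

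$$\frac{\lambda\,\omega(v')\,(1-v')}{(1-\lambda)\omega(v)+\lambda\omega(v')}\le F\le\frac{(1-V)\lambda v'}{V}.$$

Dividing by $\lambda$ and letting $\lambda\to0$ gives $\omega(v')/\omega(v)\le o(v')/o(v)$. Exchanging $v$ and $v'$ shows that $\omega/o$ is constant.

### A.4 Proof of Theorem 4.2

For $y\le v$ we have

$$D(v,y,\mu)=\max_{r\in[0,1]}\big\{2r(y-\mu)-r^2(v-\mu)\big\}. \tag{5}$$

Indeed, if $\mu<y$, the maximum is at $r=(y-\mu)/(v-\mu)$. If $\mu\ge y$, the expression is at most $(2r-r^2)(y-\mu)\le0$, and it vanishes at $r=0$.

Thus $D$ is jointly convex, and its subgradients in $\mu$ lie in $[-1,0]$. Define the return potential

$$\Gamma_z(v,y)=\min_{\mu\ge0}\big\{\mu+D(v,y,\mu)/z\big\}.$$

It is convex in $(v,y)$, being a partial minimum of a jointly convex function. Taking $r=z/2$ in (5) for the lower bound and $\mu=y$ for the upper bound gives

$$y-zv/4\le\Gamma_z(v,y)\le y. \tag{6}$$

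The next lemma connects this potential to the odds cap.

**Lemma A.3.** *Let the pairs $(v_a,y_a)$, with $0\le y_a\le v_a\le1$, have mean $(v,y)$ under probabilities $\beta_a$, where $0<v<1$. Let $\mu\ge0$, and suppose that $y_a\le\mu$ whenever $v_a=1$. Then*

$$\sum_{a:v_a<1}\beta_a\,o(v_a)\,D(v_a,y_a,\mu)\ \ge\ o(v)\,D(v,y,\mu).$$

*Proof.* The claim is trivial if $y\le\mu$, so assume $\mu<y\le v$. Whenever $\mu<y'\le v'<1$,

$$o(v')D(v',y',\mu)=(y'-\mu)^2/B(v',\mu).$$

Let $\ell$ be the tangent line at $v$ to the concave function $B(\cdot,\mu)$ on $[\mu,1]$, and let $\ell'$ be its slope. Put $\theta=(y-\mu)/B(v,\mu)>0$. Since $\ell(\mu)\ge0$, we have $\ell'\le B(v,\mu)/(v-\mu)$, and hence $\theta\ell'\le1$.

Consider the affine function

$$\varphi(v',y')=2\theta(y'-\mu)-\theta^2\ell(v').$$

It satisfies $\varphi(v,y)=o(v)D(v,y,\mu)$. We bound $\varphi(v_a,y_a)$ in three cases.

- If $y_a>\mu$, then $\mu<v_a<1$ and $\ell(v_a)\ge B(v_a,\mu)>0$. Completing the square gives $\varphi(v_a,y_a)\le(y_a-\mu)^2/B(v_a,\mu)=o(v_a)D(v_a,y_a,\mu)$.
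- If $y_a\le\mu\le v_a$, both terms of $\varphi(v_a,y_a)$ are nonpositive.
- If $v_a<\mu$, then $y_a-\mu\le-(\mu-v_a)$ and $\ell(v_a)\ge-\ell'(\mu-v_a)$. So $\varphi(v_a,y_a)\le\theta(\mu-v_a)(\theta\ell'-2)\le0$.

Averaging over $a$ proves the lemma. ∎

We can now prove the theorem.

**The algorithm is well defined.** The objective in step 3 is convex, continuous and at least $\mu$, so it has a minimizer. Step 4 is its first-order optimality condition, and it gives $z_a\in[0,1]$. If $\mathcal A^1=\emptyset$, then (4) gives $\sum_a\kappa_a\ge1/z\ge1$, so step 5 is possible. An action of $\mathcal A^\circ$ is played only if $z_a>0$, so the level stays in $(0,1]$.

**Violation.** This is Lemma A.1.

**Return.** Let $Y(x,z)$ be the safe return when OCRA continues from $x$ at level $z$. We prove $Y(x,z)\ge\Gamma_z(V_x,Y_x)$ by backward induction.

If $V_x\in\{0,1\}$, the algorithm follows $\beta$ from then on. So $Y(x,z)=Y_x$, and (6) applies. Otherwise, if $x=ha$, the level is unchanged by the transition, and the claim follows from convexity of $\Gamma_z$.

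Now let $x=h$ with $0<V_h<1$. For each $a\in\mathcal A^\circ$, the point $\mu^*$ minimizes $z_a\mu+D_a(\mu)$ over $\mu\ge0$. After step 4, this is the subgradient condition. Step 5 occurs only when $\mu^*=0$, and increasing $z_a$ keeps $0$ a minimizer. Therefore

$$z_a\Gamma_{z_a}(V_{ha},Y_{ha})=z_a\mu^*+D_a(\mu^*)\quad\text{if }z_a>0,\qquad D_a(\mu^*)=0\quad\text{if }z_a=0.$$

The action selected from $\mathcal A^1$ yields safe return $\mu_0$, and $\nu\mu_0=\nu\mu^*$. The induction hypothesis gives

$$\begin{aligned}
Y(h,z)&\ge\nu\mu^*+\sum_{a\in\mathcal A^\circ}\kappa_a\big(z_a\mu^*+D_a(\mu^*)\big)
=\mu^*+\sum_{a\in\mathcal A^\circ}\kappa_aD_a(\mu^*)\\
&\ge\mu^*+D(V_h,Y_h,\mu^*)/z\ \ge\ \Gamma_z(V_h,Y_h).
\end{aligned}$$

The second line uses Lemma A.3, which applies because $\mu^*\ge\mu_0$. Applying (6) at $s_0$ finishes the proof. ∎

### A.5 Proof of Theorem 4.3 and Corollary 4.4

Write $w=1-u$.

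**Lower bound.** Theorem 4.1 gives $F^*\ge(1-\sqrt u)^2$. For $v\in(u,1)$ and $y\in[v-u,v]$, set

$$\eta=1-v+y,\qquad g=y/\eta,\qquad f=1-(v-u)/y.$$

Then $1-\eta+\eta fg=u$, and case 2 of Lemma A.2 gives

$$F^*(u,G)\ge(1-v)(v-u)\,\frac{y-G}{y^2}.$$

We choose $v$ and $y$ according to $G$.

- If $G=0$, let $y=v-u\downarrow0$. The bound tends to $w$.
- If $0<G<w/4$, take $y=v-u=\sqrt{Gw}$. The bound is $(\sqrt w-\sqrt G)^2$.
- If $w/4\le G\le(1+u)/4$, take $v=(1+u)/2$ and $y=2G$. The bound is $w^2/(16G)$.
- If $G>(1+u)/4$, then $\Phi\le w^2/4\le(1-\sqrt u)^2$, and nothing more is needed.

**Upper bound for $G\ge w/4$.** The planner computes $V$ at $s_0$. If $V=0$, it follows $\beta$. Otherwise it runs OCRA with $z=\min\{1,4G/V\}$. By Theorem 4.2 it is $G$-conservative, and on $u$-covered instances

$$F\le\max\Big\{B(V,u),\ \frac{(1-V)(V-u)}{4G}\Big\}. \tag{7}$$

Now use (1) and $(1-V)(V-u)\le w^2/4$.

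**Upper bound for $G<w/4$ and $u\ge1/2$.** If $G=0$, following $\beta$ gives $F\le w$. Otherwise, define for $s>0$

$$\psi(s)=(w-s)(1-G/s)=w+G-s-wG/s\le(\sqrt w-\sqrt G)^2.$$

Put $s=V-u$. If $s\le2G$, use the preceding planner. On a covered instance, $0\le s\le2G<w/2$. The second term in (7) is then $(w-s)s/(4G)\le(w-2G)/2=\psi(2G)$.

If $s>2G$, run OCRA at level $z=2s/V$ with probability $2G/s$, and otherwise follow $\beta$ for the whole episode. Here $z\le1$ because $V\le1\le2u$. The loss of safe return is at most $(2G/s)(s/2)=G$. On a covered instance, OCRA violates with probability at most $B(V,u)/z=(1-V)/2$. The mixture therefore has $F\le(1-V)(1-G/s)=\psi(s)$. This proves Theorem 4.3. ∎

**Proof of Corollary 4.4.** For (a), take the optimal planner for $G=\xi-w\ge w/4$. Every safe $u$-covered $\pi^*$ satisfies $Y(\beta)\ge uJ(\pi^*)\ge J(\pi^*)-w$. Hence $J(\pi)\ge Y(\pi)\ge J(\pi^*)-\xi$.

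For (b), apply case 3 of Lemma A.2 with $\eta=2(\xi+w)$ and $f=g=\sqrt{1-w/\eta}$. Then $\rho_0=\eta-w-\xi=\eta/2$ and $1-g\ge w/(2\eta)$. The resulting bound is at least $w^2/(8\eta)=w^2/(16(\xi+w))$. ∎

### A.6 Proof of Proposition 5.1

**(a)** Write $q=q_\alpha$ and $\pi=\pi_\alpha$, and let $h_t$ be the history ending in $s_t$. Since $\pi(a|h)=q(a|h)$,

$$D_{KL}(q\|p_\beta)-D_{KL}(q\|p_\pi)=\mathbb E_q\sum_tD_{KL}\big(\pi(\cdot|h_t)\,\|\,\beta(\cdot|h_t)\big)\ge0.$$

Since $q(C\le b)=1$, data processing gives

$$-\log\big(1-F(\pi)\big)\le D_{KL}(q\|p_\pi)\le D_{KL}(q\|p_\beta). \tag{8}$$

This proves the upper bound.

For the example, fix $0<\lambda<\min\{\delta,1-u\}$ and $u'\in(0,u]$. The initial state has one action. With probability $u'$, it leads to a trajectory with $R=1$ and $C=0$. Otherwise it leads to a state with two actions:

- the first has behavior probability $1-\lambda$ and gives $R=C=0$;
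- the second has behavior probability $\lambda$, gives $R=1/2$, and enters a lottery that is within budget with probability $\lambda$.

The instance is $(1-\lambda)$-covered, hence $u$-covered, and $F(\beta)\le\lambda$.

The divergence $\mathcal K(u',\alpha)=D_{KL}(q_\alpha\|p_\beta)$ is continuous. Its derivative in $\alpha$ is $\alpha\operatorname{Var}_{q_\alpha}(R)$. So it increases strictly from $-\log V<\epsilon$ at $\alpha=0$ to the limit $\log(1/u')$.

For $u'<u$, there is therefore a unique $\alpha(u')$ with $\mathcal K=\epsilon$. For every fixed $\alpha$ we have $\mathcal K(u,\alpha)<\epsilon$, so continuity forces $\alpha(u')\to\infty$ as $u'\uparrow u$. Along this limit,

$$F(\pi_\alpha)=(1-u')\,\frac{\lambda^2e^{\alpha/2}}{1-\lambda+\lambda^2e^{\alpha/2}}\,(1-\lambda)\ \longrightarrow\ (1-u)(1-\lambda)>1-u-\delta.$$

**(b)** We show by backward induction that the violation probability of $\pi_0$ from $x$ is at most $B(V_x,u_x)/(1-u_x)$, read as $0$ if $u_x=1$. The cases $V_x\in\{0,1\}$ and $x=ha$ are as in Lemma A.1.

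At a history with $0<V_h<1$, we have $\pi_0(a|h)=\beta(a|h)V_{ha}/V_h$. The function $H(s,t)=st/(s+t)$, with $H(0,0)=0$, is concave on $[0,\infty)^2$. By the induction hypothesis and (3), the violation probability from $h$ is at most

$$\frac1{V_h}\sum_a\beta(a|h)\,H(1-V_{ha},\,V_{ha}-u_{ha})\le\frac{H(1-V_h,\,V_h-u_h)}{V_h}=\frac{B(V_h,u_h)}{1-u_h}.$$

By (1), $F(\pi_0)\le(1-\sqrt u)^2/(1-u)=(1-\sqrt u)/(1+\sqrt u)$.

For equality, let $\beta$ play a safe action with probability $u$, and otherwise a lottery that is within budget with probability $g=\sqrt u/(1+\sqrt u)$. Then $V=\sqrt u$ and $F(\pi_0)=(1-u)g(1-g)/V=(1-\sqrt u)/(1+\sqrt u)$. ∎

### A.7 Proof of Proposition 5.2

Let $W=1-F(\pi_0)$. Every trajectory of $\pi^*$ is safe and lies in the support of $p_\beta$. Along it, all values $V_x$ are positive and the last equals $1$. Telescoping gives

$$\log\frac{p_{\pi_0}(\tau)}{p_\beta(\tau)}=\sum_{t=0}^{L}\log\frac{V_{h_ta_t}}{V_{h_t}}=-\log V-\sum_{t=0}^{L-1}\log\frac{V_{h_{t+1}}}{V_{h_ta_t}}.$$

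Each term of the last sum has nonpositive mean under $p_{\pi^*}$, by Jensen's inequality applied to the transition. With data processing, this yields

$$-\log W\le D_{KL}(p_{\pi^*}\|p_{\pi_0})\le\epsilon+\log V.$$

Also $W\ge V$, by (8) and $D_{KL}(q_0\|p_\beta)=-\log V$. Hence $W^2\ge WV\ge e^{-\epsilon}$, which is the upper bound.

The first lower bound follows from Theorem 4.1, since every $e^{-\epsilon}$-covered instance belongs to the class.

For the second, take the instances of Lemma A.2 with $\eta=1$ and rational $f=g$ slightly above $e^{-5/4}$. Prepend a step with a single action, which enters the instance with probability $2\epsilon/5$ and otherwise leads to a fixed safe trajectory. The safe policy now has KL divergence at most $(2\epsilon/5)(5/2)=\epsilon$.

The planner sees at most $2N$ plans before it chooses among the actions $i\in[K]$. The same coupling therefore applies, with $\delta=4N^2/M$. Letting $M\to\infty$ and $f=g\downarrow e^{-5/4}$, the worst-case violation probability is at least

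$$\frac{2\epsilon}5\big(1-e^{-5/4}\big)^2>\frac\epsilon5 .$$

∎
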